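# Worst-Case Limits of Model-Selection in Dialogue: $\sqrt N$ for Energy and $\log N$ for Average Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A dialogue model is often chosen before anyone knows which tests it will face. Sicilia and Alikhani (2022) suggest choosing the model whose clustered dialogues have the least energy distance to human dialogue. We determine how good such a choice can be in the worst case. Error is total variation from the human distribution, which bounds the excess test divergence on every test, and we compare it with the error of the best of $N$ candidates. The statistic may be designed with full knowledge of the candidates, but not of the human distribution. The best approximation factor for a weighted sum of energies is $\Theta(\sqrt N)$, and no kernel improves this order. We then allow any rule that scores each model on each human dialogue and picks the best average, as energy, perplexity and test divergence all do. The best factor for these rules is $\Theta(\log N)$. It is at least $\lfloor\log_2N\rfloor$, even with unlimited human data, and at most $1+8\ln N$. The upper bound follows from a theorem about finite point sets in normed spaces, which we prove by adapting a recent localization argument for electrical flows to directed graphs.

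## 1 Introduction

Choosing a dialogue model is difficult because human-like text has many qualities. A model can ask relevant questions and still repeat itself, or use varied words and still ignore its context. Human evaluation of every checkpoint on every quality is expensive. In practice, one computes an automatic statistic on held-out human dialogue and keeps the checkpoint with the best value.

The `LEATHER` framework of Sicilia and Alikhani (2022) gives this practice a theoretical basis. Its adaptation bound controls the change in *test divergence* through the *discrete energy* between clustered dialogues, a statistic that needs no access to the tests. The authors argue that a good clustering makes the remaining terms small or subordinate to the energy. In their Appendix A, they therefore propose selecting the model of least energy to the human dialogue. The bound does not say how much this selection can lose when one clustering must serve many models, or whether another statistic would lose less.

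*This paper finds the best worst-case guarantee available to energy, and to any average score that could replace it.* We measure the factor by which the selected model's total variation error can exceed that of the best of $N$ candidates. Throughout, clusterings, kernels and scores may depend on all the candidates, but are fixed before the human distribution is seen. Our contributions are the following.

1. In Section 3, we formalize model-selection without access to the tests and relate its error to test divergence.
2. In Section 4, we show that the optimal factor for weighted sums of energies is $\Theta(\sqrt N)$. One list of candidates defeats every clustering and every kernel: for some human distribution, a model with error $O(N^{-1/2})$ is available and one with error at least $1/2-O(N^{-1/2})$ is selected.
3. In Section 5, we prove our main result: the optimal factor for arbitrary average scores is $\Theta(\log N)$. So energy can be improved exponentially within this class, but no average score achieves a constant factor. We also give a finite-sample guarantee for scores of optimal order.

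The lower bounds are explicit constructions. They concern worst-case guarantees and make no claim about a particular corpus.

## 2 Related Works

**Theories of Dialogue Evaluation.** Sicilia and Alikhani (2023) follow `LEATHER` with a finite-sample bound for a known test and finitely many models. Clustered text also underlies MAUVE (Pillutla et al., 2021), whose quantization and sampling errors are studied by Liu et al. (2021). Aiyer et al. (2026) show that perplexity cannot rank models in total variation within any constant factor. That result concerns one fixed score. Our lower bound covers all average scores, including those built for the candidates at hand.

**Theories of Hypothesis Selection.** The minimum-distance rule achieves factor 3 in total variation (Yatracos, 1985; Devroye and Lugosi, 2001). This is optimal for selecting a candidate with a sample size independent of the domain (Bousquet et al., 2019). Recent work makes constant-factor selection fast (Aamand et al., 2026; Kale et al., 2026). The minimum-distance rule combines pairwise comparisons nonlinearly, as do the robust estimators of Baraud et al. (2017). It is classical that maximum likelihood and least squares can fail in total variation (Devroye and Lugosi, 2001). We know of no earlier determination of the best factor over all kernels or over all average scores.

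**Geometry and Electrical Flows.** The regions on which an average score selects each model form a power diagram (Aurenhammer, 1987; Lambert and Shoham, 2009). Our main question is thus how well a power diagram can approximate nearest neighbors in $\ell_1$. We connect it to the localization of electrical flows, for which Schild et al. (2018) proved an $O(\log^2N)$ bound and Gurel-Gurevich, Nachmias and Sachdeva (2026) proved the optimal $O(\log N)$ bound. The heat-kernel and entropy strategy in Appendix A.5 comes from the latter work. Those results concern undirected graphs. Our dual problem is directed, so we prove the version we need in full.

The kernel lower bound adapts the Walsh-basis argument against linear dimension reduction in $\ell_1$ (Charikar and Sahai, 2002; Lee et al., 2005). Its matching upper bound uses the optimal designs of Kiefer and Wolfowitz (1960).

## 3 Theory with Examples

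As a running example, suppose training a question-player for *GuessWhat?!* has produced $N$ checkpoints. We can inspect them freely and we have held-out human games. We must pick one checkpoint before learning what the annotators will be asked.

### 3.1 Terminology

**Candidates and Goal.** Let $\mathcal Z$ be a countable set of context-dialogue pairs. The **candidates** $P_1,\dots,P_N$ are known, distinct distributions on $\mathcal Z$. The **goal** $G$ is the unknown human distribution. Write $\langle P,f\rangle=\sum_zP(z)f(z)$ and $\mathrm{TV}(P,G)=\frac12\|P-G\|_1$, and let $\delta_z$ be the point mass at $z$.

**Test Divergence.** Suppose $P$ and $G$ have the same distribution of contexts. Draw $(C,D)\sim G$ and the unobserved effects $U$. Draw $\hat D\sim P(\cdot\mid C)$, independently of $(D,U)$ given $C$. For a **test** $h$ with values in $[0,1]$, set
$$\mathbf{TD}_h(P)=\mathbf E\,|h(D,U)-h(\hat D,U)|,\qquad \mathbf{XD}_h(P)=\mathbf{TD}_h(P)-\mathbf{TD}_h(G).$$
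The **excess test divergence** $\mathbf{XD}_h$ compares the model with a second human. It is the change that an adaptation bound controls when the source is human dialogue.

**Lemma 3.1.** *Every test satisfies $|\mathbf{XD}_h(P)|\le\mathrm{TV}(P,G)$. If there is one context and $h$ is the indicator of $A=\{z:P(z)>G(z)\}$, then $\mathbf{XD}_h(P)=(1-2G(A))\,\mathrm{TV}(P,G)$.*

**Formal Objective of Selection.** A **rule** maps each goal $G$ to an index $\hat\imath(G)$. Its **factor** is the least $\alpha\in[1,\infty]$ such that, for every $G$,
$$\mathrm{err}(G):=\mathrm{TV}(G,P_{\hat\imath(G)})\le\alpha\cdot\mathrm{opt}(G),\qquad\text{where } \mathrm{opt}(G):=\min_i\mathrm{TV}(G,P_i).$$
The rule is evaluated at $G$ itself, which corresponds to unlimited human data.

### 3.2 Classes of Rules

A **coarsening** $c$ is a map on $\mathcal Z$ with finitely many values, called clusters. Expanding the definition of discrete energy gives
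$$\varepsilon_c(P,G)=\sum_y\big(P(c=y)-G(c=y)\big)^2.$$
Every ingredient below may depend on the whole list of candidates, but not on $G$. Ties are broken by an arbitrary fixed order.

**Definition 3.1.** An **energy rule** minimizes a finite sum $\sum_\ell\lambda_\ell\,\varepsilon_{c_\ell}(P_i,G)$ over $i$, with $\lambda_\ell\ge0$. A **kernel rule** minimizes $q(P_i-G)$, where
$$q(\sigma)=\sum_{z,z'}K(z,z')\sigma(z)\sigma(z'),$$
$K$ is bounded and symmetric, and $q\ge0$ on signed measures of total mass zero.

**Definition 3.2.** A **score rule** maximizes $\langle G,s_i\rangle$ over $i$, for bounded functions $s_1,\dots,s_N:\mathcal Z\to\mathbb R$.

**Example (Energy).** Every energy rule is a kernel rule, with $K(z,z')=\sum_\ell\lambda_\ell1\{c_\ell(z)=c_\ell(z')\}$. On a finite set, selection by Euclidean energy distance or maximum mean discrepancy in any embedding is also a kernel rule. Every kernel rule is a score rule: if $s_i(z)=2\langle P_i,K(z,\cdot)\rangle-q(P_i)$, then $q(P_i-G)=q(G)-\langle G,s_i\rangle$.

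**Example (Perplexity).** For candidates of full support on a finite set, take $s_i=\ln P_i$.

**Example (BLEU and Human Annotation).** With one context, minimizing test divergence over a fixed group of tests is the score rule
$$s_i(d)=-\sum_\ell\mathbf E\,|h_\ell(d,U)-h_\ell(\hat D_i,U)|,\qquad \hat D_i\sim P_i.$$
Here $U$ may be independent annotator noise, or the reference $d$ as in sentence-level BLEU.

For each class, take the infimum of the factor over its rules, and then the supremum over all $\mathcal Z$ and all lists of at most $N$ candidates. The resulting quantities satisfy
$$\alpha_{\rm score}(N)\le\alpha_{\rm kernel}(N)\le\alpha_{\rm energy}(N).$$

### 3.3 Application to Test Divergence

By Lemma 3.1, an upper bound on $\mathrm{err}$ holds for the excess divergence of all tests at once.

Our lower bounds transfer too, since they use a single context. Add a new dialogue $*$ and replace every distribution $R$ by $\frac34\delta_*+\frac14R$. A rule for the padded candidates, restricted to padded goals, is a rule of the same class for the original candidates. Distances shrink by 4, and the set $A$ of Lemma 3.1 now has goal probability at most $1/4$. Thus the selected model has excess divergence at least $\mathrm{err}/8$ on some binary test, while the best model has excess divergence at most $\mathrm{opt}/4$ in absolute value on every test.

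## 4 Model-Selection by Energy

### 4.1 A Tight Bound for Energy

**Theorem 4.1.** *For $N\ge4$,*
$$\sqrt{N/8}\;\le\;\alpha_{\rm kernel}(N)\;\le\;\alpha_{\rm energy}(N)\;\le\;1+2\sqrt{N-1}.$$
*Moreover, if $N\ge 4$ is a power of two, there are $N$ candidates for which every kernel rule has a goal with $\mathrm{opt}\le N^{-1/2}$ and $\mathrm{err}\ge\frac12-N^{-1/2}$.*

All proofs are in Appendix A. The upper bound uses a weighted sum of two-cluster energies. We do not claim that a single coarsening attains it.

**The Hard Example.** Humans use all dialogues equally, except for one favorite that receives extra weight of about $N^{-1/2}$. One checkpoint is uniform and misses only the favorite. Each other checkpoint reproduces one possible favorite but omits about half of all dialogues. The omitted halves form a Hadamard design. This forces every quadratic form, on average over the favorites, to penalize the missed favorite at least as much as the omitted half.

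**Consequences for the Adaptation Bound.** The theorem does not contradict the `LEATHER` bound, which contains unobserved terms. It shows that no coarsening chosen in advance justifies ranking arbitrary models by the energy term alone.

### 4.2 The Cost of Coarsening

One might keep the clusters and replace energy by another statistic. Call a rule a **$k$-cluster rule** if it is any function of the cluster probabilities of $G$ under one deterministic coarsening with at most $k$ clusters.

**Proposition 4.2.** *For $N,k\ge2$, there are $N$ candidates for which every $k$-cluster rule has factor at least $\sqrt{(N-1)/(2\ln k)}-1$.*

This is a standard information argument of the kind used in communication-constrained testing (see Pensia et al., 2024). We include it because it shows that a logarithmic factor can require $\exp(\Omega(N/\log^2N))$ clusters. Reaching that factor means giving up both the quadratic form and the small clustering.

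## 5 Model-Selection by Average Scores

### 5.1 A Tight Bound for All Scores

**Theorem 5.1.** *For $N\ge2$,*
$$\lfloor\log_2N\rfloor\;\le\;\alpha_{\rm score}(N)\;\le\;1+8\ln N.$$

**Why Averages Fail.** A score rule compares models $i$ and $j$ with the function $s_i-s_j$. These functions sum to zero around every cycle of models, so the comparisons cannot be designed separately. We index candidates by the vertices of a hypercube and place one goal near the start of each directed edge. The goals are balanced so that the winning margins of the nearby candidates sum to zero for all scores. Some nearby candidate must then lose.

**Why the Loss Is Only Logarithmic.** By convex duality, a balanced family of goals on a weighted directed graph is the only obstruction to the scores we seek. Balance says that the differences between candidates are the potential differences created by a much smaller flow. Localization shows that, on average, such differences can exceed the flow by only a logarithmic factor.

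### 5.2 Failure at Constant Error

The distances in the hypercube example are of order $1/N$. With more candidates, every score rule makes an error of constant size on a nearly perfect list.

**Theorem 5.2.** *For $n\ge2$, there are $N=2^{n^2}$ candidates for which every score rule has a goal with*
$$\mathrm{opt}\le\frac1{n+1}\qquad\text{and}\qquad\mathrm{err}\ge\frac16-\frac2n.$$
*The goal is a mixture that gives weight $n/(n+1)$ to one candidate.*

So no fixed positive fraction of corrupted human dialogues can be tolerated by average scores on all lists of candidates.

### 5.3 Selection from a Finite Corpus

**Theorem 5.3.** *For any $N\ge2$ candidates there are scores with the following property. For every goal $G$, given $m$ independent draws from $G$, with probability at least $1-\delta$ every maximizer $j$ of the empirical average score satisfies*
$$\mathrm{TV}(G,P_j)\le(1+9\ln N)\,\mathrm{opt}(G)+9\ln N\sqrt{\frac{\ln(N/\delta)}{2m}}.$$
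*Each score is an affine function of the indicators $1\{P_a(z)>P_b(z)\}$. Given the exact probabilities of these events under the candidates, the coefficients solve a linear program of size polynomial in $N$.*

The minimum-distance rule reads the same indicators and achieves factor 3 by taking a maximum after averaging. By Theorem 5.1, a constant factor is impossible without some such nonlinear step.

## 6 Conclusion

For statistics fixed before seeing the human distribution, the optimal worst-case factor is $\Theta(\sqrt N)$ for weighted energies and kernels, and $\Theta(\log N)$ for average scores. The leading constants remain open, as does the best factor for the energy of a single deterministic coarsening. A further question is how small $\mathrm{opt}$ must be for a score rule to guarantee a small constant error. Theorems 5.1 and 5.2 place this threshold between orders $1/\log N$ and $1/\sqrt{\log N}$.

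## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou. 2026. A good way to find good hypotheses. arXiv:2612.03066.
- S. Aiyer, Y. Mansour, S. Moran, and H. Shao. 2026. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.
- F. Aurenhammer. 1987. Power diagrams: Properties, algorithms and applications. *SIAM Journal on Computing*, 16.
- Y. Baraud, L. Birgé, and M. Sart. 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207.
- O. Bousquet, D. Kane, and S. Moran. 2019. The optimal approximation factor in density estimation. In *COLT*.
- M. Charikar and A. Sahai. 2002. Dimension reduction in the $\ell_1$ norm. In *FOCS*.
- L. Devroye and G. Lugosi. 2001. *Combinatorial Methods in Density Estimation*. Springer.
- P. Diaconis and L. Saloff-Coste. 1996. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6.
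- O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. 2026. A tight bound on localization of electrical flows. Preprint.
- S. Kale, A. Shaeiri, and K. Talwar. 2026. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.
- J. Kiefer and J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.
- N. Lambert and Y. Shoham. 2009. Eliciting truthful answers to multiple-choice questions. In *EC*.
- J. R. Lee, M. Mendel, and A. Naor. 2005. Metric structures in $L_1$: Dimension, snowflakes, and average distortion. *European Journal of Combinatorics*, 26.
- L. Liu, K. Pillutla, S. Welleck, S. Oh, Y. Choi, and Z. Harchaoui. 2021. Divergence frontiers for generative models: Sample complexity, quantization effects, and frontier integrals. arXiv:2106.07898.
- A. Pensia, V. Jog, and P.-L. Loh. 2024. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 70.
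- K. Pillutla et al. 2021. MAUVE: Measuring the gap between neural text and human text using divergence frontiers. arXiv:2102.01454.
- G. Pisier. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206.
- A. Schild, S. Rao, and N. Srivastava. 2018. Localization of electrical flows. In *SODA*.
- A. Sicilia and M. Alikhani. 2022. LEATHER: A framework for learning to generate human-like text in dialogue. arXiv:2210.07777.
- A. Sicilia and M. Alikhani. 2023. Learning to generate equitable text in dialogue from biased training data. arXiv:2307.04303.
- Y. G. Yatracos. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.

## A Proofs

We first treat energy and the lower bounds for scores. We then prove the main upper bound in a general normed space and specialize it to dialogue.

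### A.1 Setup

Let $h_1,\dots,h_L$, with $L=\binom N2$, be the indicators of the sets $\{z:P_i(z)>P_j(z)\}$ for $i<j$. Put $\Phi(R)=(\langle R,h_\ell\rangle)_{\ell\le L}$. For all distributions $R,R'$,
$$\|\Phi(R)-\Phi(R')\|_\infty\le\mathrm{TV}(R,R'),\quad\text{with equality if both are candidates.}\tag{1}$$

*Proof of Lemma 3.1.* Let $\psi(x,d)=\mathbf E[\,|h(D,U)-h(d,U)|\mid C=x]$, which lies in $[0,1]$. Then $\mathbf{XD}_h(P)=\langle P-G,\psi\rangle$, which gives the first claim. For the second,
$$\mathbf{TD}_h(P)=G(A)+(1-2G(A))P(A),$$
the same formula holds with $G$ in place of $P$, and $P(A)-G(A)=\mathrm{TV}(P,G)$. ∎

### A.2 Proof of Theorem 4.1

**Lower Bound.** Let $N\ge4$ be a power of two and put $n=N-1$. Let $\mathcal Z=\mathbb F_N\setminus\{0\}$, and fix an $\mathbb F_2$-linear map $\chi:\mathbb F_N\to\mathbb F_2$ with $\chi(1)=1$. For $a\in\mathcal Z$ put
$$B_a=\{z\in\mathcal Z:\chi(z/a)=1\}.$$
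Then $a\in B_a$ and $|B_a|=N/2$. The maps $z\mapsto\chi(z/a)$ run through all nonzero linear functionals. So the sets $B_a$ are distinct, each point lies in $N/2$ of them, and each pair of distinct points lies in $N/4$.

Let $P_0$ be uniform on $\mathcal Z$ and $R_a$ uniform on $B_a$. With $I$ the identity matrix and $J$ the all-ones matrix, the counts give $\sum_aR_a=nP_0$ and $\sum_aR_aR_a^\top=(I+J)/N$. Hence
$$\sum_a(R_a-P_0)(R_a-P_0)^\top=\frac1N\Big(I-\frac Jn\Big)=\frac1N\sum_a(\delta_a-P_0)(\delta_a-P_0)^\top.\tag{2}$$

Fix $\eta$ with $1/(1+\sqrt N)<\eta<1$, and define
$$P_a=(1-\eta)R_a+\eta\delta_a,\qquad G_a=(1-\eta)P_0+\eta\delta_a.$$
The $N$ candidates are $P_0$ and the $P_a$. Given a kernel rule, put $S=\sum_aq(\delta_a-P_0)\ge0$. By (2),
$$\sum_aq(P_a-G_a)=\frac{(1-\eta)^2}N\,S,\qquad\sum_aq(P_0-G_a)=\eta^2S.$$

If $S>0$, the first sum is strictly smaller. So on some $G_a$ the rule returns a candidate $P_b$ other than $P_0$. This candidate vanishes on the $(n-1)/2$ points outside $B_b$. Therefore
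$$\mathrm{opt}\le\eta\,\frac{n-1}n,\qquad\mathrm{err}\ge(1-\eta)\,\frac{n-1}{2n}.\tag{3}$$

If $S=0$, the nonnegative form $q$ vanishes on a set spanning the vectors of mass zero, and so on all of them. The rule is then constant. If it returns $P_0$, take any $P_a$ as the goal, and otherwise take $P_0$. Again (3) holds.

Taking $\eta=N^{-1/2}$ and using $1/n\le N^{-1/2}$ proves the last assertion of the theorem. Letting $\eta$ decrease to $1/(1+\sqrt N)$ gives $\alpha_{\rm kernel}(N)\ge\sqrt N/2$. For general $N$, round down to a power of two.

**Upper Bound.** Let $x_i=\Phi(P_i)$, and let $W$ be the span of the differences $x_i-x_j$. Its dimension $r$ is at most $N-1$. In a basis of $W$, the $L$ coordinate functionals are vectors $f_\ell$ that span $\mathbb R^r$.

Choose a probability vector $\lambda$ maximizing $\det M$, where $M=\sum_\ell\lambda_\ell f_\ell f_\ell^\top$. Then $M$ is invertible. The derivative of $\ln\det((1-t)M+tf_\ell f_\ell^\top)$ at $t=0$ is nonpositive, so $f_\ell^\top M^{-1}f_\ell\le r$. Write $|y|_\lambda^2=\sum_\ell\lambda_\ell y_\ell^2$. Cauchy–Schwarz gives $\|v\|_\infty\le\sqrt r\,|v|_\lambda$ for $v\in W$. Also, $|y|_\lambda\le\|y\|_\infty$ for every $y\in\mathbb R^L$.

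Use the coarsenings $c_\ell=h_\ell$. With $y=\Phi(G)$,
$$\sum_\ell\lambda_\ell\,\varepsilon_{c_\ell}(P_i,G)=2|x_i-y|_\lambda^2.$$
If this rule returns $j$ and $i$ is a best candidate, then (1) gives
$$\mathrm{TV}(P_i,P_j)\le\sqrt r\,|x_i-x_j|_\lambda\le2\sqrt r\,|x_i-y|_\lambda\le2\sqrt r\,\mathrm{opt}(G).$$
The triangle inequality completes the proof. ∎

### A.3 Proof of Proposition 4.2

Let $n=N-1$ and $\mathcal Z=\{\pm1\}^n$. Let $P_0$ be uniform, and let $P_i(z)=2^{-n}(1+z_i)$ for $i\in[n]$. Fix a coarsening $c$, draw $Z\sim P_0$, and put $m_i(y)=\mathbf E[Z_i\mid c(Z)=y]$. Pinsker's inequality and independence of the bits give
$$\frac12\sum_i\mathbf E\,m_i(c(Z))^2\le\sum_iI(Z_i;c(Z))\le I(Z;c(Z))\le\ln k.$$

The goal $G_i(z)=2^{-n}(1+m_i(c(z)))$ has the same cluster probabilities as $P_i$. For some $i$,
$$\tau:=\mathrm{TV}(G_i,P_0)=\tfrac12\mathbf E|m_i(c(Z))|\le\sqrt{\frac{\ln k}{2n}}.$$
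A rule with finite factor returns $i$ on the goal $P_i$, and hence on $G_i$. There its error is at least $1/2-\tau$, while $\mathrm{opt}\le\tau$. ∎

### A.4 Lower Bounds for Average Scores

#### A.4.1 Balanced Goals

**Lemma A.1.** *Let the candidates be the vertices of a simple undirected graph with at least one edge. For each ordered pair of neighbors, let $G_{v,v'}$ be a goal. Suppose that*
$$\sum_{v'\sim v}(G_{v,v'}-G_{v',v})=0\quad\text{for every }v.\tag{4}$$
*Then every score rule returns a candidate other than $v$ on some $G_{v,v'}$.*

*Proof.* Otherwise $\langle G_{v,v'},s_v-s_{v'}\rangle\ge0$ for all ordered pairs of neighbors. The inequality is strict whenever $v'$ precedes $v$ in the tie-breaking order. The sum over ordered pairs is therefore positive. But it equals
$$\sum_v\Big\langle\sum_{v'\sim v}(G_{v,v'}-G_{v',v}),\,s_v\Big\rangle=0.\qquad∎$$

Both constructions use the following noise law. Integrating noise to invert the Laplacian of the cube is a familiar device (see Pisier, 1986). Let $I$ be an index set of size $n-1$, and write $y^T=\prod_{j\in T}y_j$. For $\pi,y\in\{\pm1\}^I$, define
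$$\nu_\pi(y)=\int_0^1\prod_{j\in I}\frac{1+\rho\,\pi_jy_j}2\,d\rho.$$
This is a probability distribution in $y$. Expanding the products,
$$\nu_\pi(y)=2^{1-n}\sum_{T\subseteq I}\frac{\pi^Ty^T}{|T|+1},\qquad\delta_\pi(y)=2^{1-n}\sum_{T\subseteq I}\pi^Ty^T.\tag{5}$$
Under $\nu_\pi$, the event $y_j=\pi_j$ has probability $3/4$. Hence
$$\mathrm{TV}(\nu_\pi,\nu_{\pi'})\ge\tfrac12\quad\text{whenever }\pi\ne\pi'.\tag{6}$$

#### A.4.2 Proof of the Lower Bound in Theorem 5.1

Let $n=\lfloor\log_2N\rfloor$, $\mathcal Z=[n]\times\{\pm1\}^n$ and $\tau=1/(n2^n)$. For $v\in\{\pm1\}^n$, let $v^{(j)}$ be $v$ with bit $j$ flipped, and let $v_{-r}$ be $v$ with bit $r$ removed. Define
$$x_v(r,z)=z_rv_r\,\nu_{v_{-r}}(z_{-r}),\qquad u_{v,j}(r,z)=1\{r=j\}\,z_rv_r\,\delta_{v_{-r}}(z_{-r}),$$
$$P_v=\tau(1+x_v),\qquad G_{v,v^{(j)}}=\tau(1+x_v-u_{v,j}).$$
Both $x_v$ and $u_{v,j}$ sum to zero, because they are odd in $z_r$ for each $r$. Also $|x_v|\le1$ and $|x_v-u_{v,j}|\le1$ pointwise. So the candidates and goals are probability distributions.

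**Distances.** Since $\|u_{v,j}\|_1=2$, we have $\mathrm{TV}(G_{v,v^{(j)}},P_v)=\tau$. For $v\ne v'$,
$$\mathrm{TV}(P_v,P_{v'})=\tau\sum_{r=1}^n\big\|v_r\nu_{v_{-r}}-v'_r\nu_{v'_{-r}}\big\|_1\ge(n+1)\tau.$$
Indeed, a term equals 2 if $v_r\ne v_r'$, which happens at least once. Every other term is at least 1 by (6).

**Balance.** By (5),
$$x_v(r,z)=2^{1-n}\sum_{T\subseteq[n]\setminus\{r\}}\frac{v^{T\cup\{r\}}z^{T\cup\{r\}}}{|T|+1}.$$
Exactly $|T|+1$ of the $n$ bit flips change the sign of the term indexed by $T$. The second identity in (5) then gives
$$\sum_j(x_v-x_{v^{(j)}})=2\sum_ju_{v,j}=\sum_j(u_{v,j}-u_{v^{(j)},j}).$$
This is (4) for the hypercube.

By Lemma A.1, every score rule returns some $v'\ne v$ on some $G_{v,v^{(j)}}$. On this goal, $\mathrm{opt}\le\tau$ and $\mathrm{err}\ge(n+1)\tau-\tau=n\tau$. ∎

#### A.4.3 Proof of Theorem 5.2

Index the candidates by $n\times n$ sign matrices $v$, with rows $v_1,\dots,v_n$. Let $\Xi$ be the set of functions $\{\pm1\}^n\to\{\pm1\}$ that take each value equally often. A dialogue is a triple $(r,\xi,y)$ with $r\in[n]$, $\xi\in\Xi^n$ and $y\in\{\pm1\}^{[n]\setminus\{r\}}$. Given $r$ and $\xi$, define $\pi(v)$ by
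$$\pi(v)_j=v_{r,j}\,\xi_j(v_j),\qquad j\ne r.$$

Under $P_v$, draw $r$ and $\xi$ independently and uniformly, and then draw $y\sim\nu_{\pi(v)}$. Under $R_{v,j}$, set $r=j$, draw $\xi$ uniformly, and set $y=\pi(v)$. Two matrices are neighbors if they differ in exactly one row. If that row is $j$, put
$$G_{v,v'}=\frac{nP_v+R_{v',j}}{n+1}.$$

**Distances.** Clearly $\mathrm{TV}(G_{v,v'},P_v)\le1/(n+1)$. Now take any $v\ne v'$, with $v_j\ne v_j'$. The probability that $\xi_j(v_j)\ne\xi_j(v_j')$ is $2^{n-1}/(2^n-1)\in[1/2,2/3]$. So for each $r\ne j$, whatever the signs $v_{r,j}$ and $v'_{r,j}$, we have $\pi(v)_j\ne\pi(v')_j$ with probability at least $1/3$. By (6),
$$\mathrm{TV}(P_v,P_{v'})=\mathbf E_{r,\xi}\,\mathrm{TV}(\nu_{\pi(v)},\nu_{\pi(v')})\ge\frac{n-1}{6n}.$$

**Balance.** For a function $F$ of $v$, let $\Delta_jF$ be $F$ minus its average over row $j$. The left side of (4) equals
$$\frac{2^n}{n+1}\sum_j\Delta_j(nP_v-R_{v,j}).\tag{7}$$
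Evaluate at a dialogue $(r,\xi,y)$. There $R_{v,j}=0$ for $j\ne r$. With $\omega=2^{1-n}|\Xi|^{-n}$, (5) gives
$$nP_v=\omega\sum_T\frac{\pi(v)^Ty^T}{|T|+1},\qquad R_{v,r}=\omega\sum_T\pi(v)^Ty^T.$$
For $T\ne\emptyset$,
$$\pi(v)^T=\Big(\prod_{j\in T}v_{r,j}\Big)\prod_{j\in T}\xi_j(v_j)$$
is a product of one mean-zero function of each row in $T\cup\{r\}$. Thus $\Delta_j$ fixes it if $j\in T\cup\{r\}$ and annihilates it otherwise. Every $\Delta_j$ annihilates the term $T=\emptyset$. It follows that $\sum_j\Delta_j(nP_v)=\Delta_rR_{v,r}$ at this dialogue, so (7) vanishes.

Lemma A.1 now gives a goal with $\mathrm{opt}\le1/(n+1)$ and
$$\mathrm{err}\ge\frac{n-1}{6n}-\frac1{n+1}\ge\frac16-\frac2n.\qquad∎$$

### A.5 Localization on Directed Graphs

For an ordered pair $e=(i,j)$ of distinct vertices, write $\nabla_eg=g(j)-g(i)$. A **circulation** is a family of weights $w_e\ge0$ with $\sum_iw_{ia}=\sum_jw_{aj}$ at every vertex $a$. Equivalently,
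$$\sum_ew_e\nabla_eg=0\quad\text{for every function }g.\tag{8}$$

Fix a nonzero circulation whose support is strongly connected on a finite set $V$. Fix lengths $d_e>0$ with $\sum_ew_ed_e^2=1$. Define
$$\mu(a)=\frac12\sum_{e\ni a}w_ed_e^2,\qquad Qg(a)=\frac1{\mu(a)}\sum_iw_{ia}\big(g(i)-g(a)\big),$$
where $e\ni a$ means that $a$ is either endpoint of $e$.

Then $\mu$ is a positive probability vector and $Q$ generates an irreducible Markov chain. By (8), $\mu$ is stationary, and the adjoint $Q^*$ in $L^2(\mu)$ is the same operator for the reversed circulation. The heat kernel $p_t(a,b)=e^{tQ}(a,b)/\mu(b)$ is positive for $t>0$ and satisfies
$$p_{2t}(a,b)=\sum_v\mu(v)\,p_t(a,v)\,p_t(v,b).\tag{9}$$
Finally, put $\Gamma(g)=\sum_ew_ed_e|\nabla_eg|$.

**Lemma A.2.** *For every $v\in V$, both $\int_0^\infty\Gamma(p_t(\cdot,v))^2\,dt$ and $\int_0^\infty\Gamma(p_t(v,\cdot))^2\,dt$ are at most $4\ln(1/\mu(v))$.*

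*Proof.* Let $g=g_t=p_t(\cdot,v)$. It solves $\partial_tg=Qg$ with $g_0=1_v/\mu(v)$, and $\sum_a\mu(a)g(a)=1$. Put $\mathcal E(g)=\sum_ew_e(\nabla_e\sqrt g)^2$. By Cauchy–Schwarz,
$$\Gamma(g)^2\le\mathcal E(g)\sum_{e=(i,j)}w_ed_e^2\Big(\sqrt{g(i)}+\sqrt{g(j)}\Big)^2\le2\,\mathcal E(g)\sum_{e=(i,j)}w_ed_e^2\big(g(i)+g(j)\big)=4\,\mathcal E(g).$$

Let $H(t)=\sum_a\mu(a)g_t(a)\ln g_t(a)$. It is continuous on $[0,\infty)$ and nonnegative by Jensen's inequality, and $H(0)=\ln(1/\mu(v))$. We use the entropy estimate for nonreversible chains (Diaconis and Saloff-Coste, 1996), whose proof is short. For $t>0$,
$$\begin{aligned}-H'(t)&=\sum_{i,j}w_{ij}\big(g(j)-g(i)\big)\ln g(j)\\&=\sum_{i,j}w_{ij}\Big[g(i)\ln\frac{g(i)}{g(j)}-g(i)+g(j)\Big]\;\ge\;\mathcal E(g).\end{aligned}$$
The second equality applies (8) to $g\ln g$ and to $g$. The inequality is $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, which follows from $\ln\sqrt{b/a}\le\sqrt{b/a}-1$.

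Integrating gives the first bound. For the second, $p_t(v,\cdot)=e^{tQ^*}g_0$, and reversing all edges changes neither $\mu$ nor $\Gamma$. ∎

**Lemma A.3.** *Let $x_1,\dots,x_N$ be distinct points of a finite-dimensional normed space, and put $d_e=\|x_i-x_j\|$ for $e=(i,j)$. Let $\kappa>0$. Suppose a nonzero circulation $w$ and vectors $u_e$ with $\|u_e\|\le d_e/\kappa$ satisfy*
$$\sum_{e=(i,j)}w_e\,(\nabla_e1_a)\,(x_i+u_e)=0\quad\text{for every vertex }a.\tag{10}$$
*Then $\kappa\le8\ln N$.*

*Proof.* Every edge in the support of a circulation lies on a directed cycle of that support. So each connected component of the support is strongly connected. Restrict to one component $V$ that contains an edge. This preserves (10). Rescale $w$ so that $\sum_ew_ed_e^2=1$, and use the notation above.

View $x$ as a vector-valued function on $V$. Since $w$ is a circulation, (10) reads
$$-\mu(a)\,Qx(a)=\sum_fw_f\,(\nabla_f1_a)\,u_f.$$
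Therefore
$$x(a)-e^{TQ}x(a)=-\int_0^Te^{tQ}Qx(a)\,dt=\int_0^T\sum_fw_f\,\big(\nabla_fp_t(a,\cdot)\big)\,u_f\,dt.$$

Apply $\nabla_e$ in the variable $a$. By irreducibility, $e^{TQ}x$ tends to a constant function as $T\to\infty$. Substitute $2t$ for $t$, use (9), and take norms. Since $\|u_f\|\le d_f/\kappa$, we obtain
$$d_e\le\frac2\kappa\int_0^\infty\sum_v\mu(v)\,|\nabla_ep_t(\cdot,v)|\;\Gamma(p_t(v,\cdot))\,dt.$$

Multiply by $w_ed_e$ and sum over $e$. Cauchy–Schwarz in $t$ and Lemma A.2 give
$$1\le\frac2\kappa\sum_v\mu(v)\int_0^\infty\Gamma(p_t(\cdot,v))\,\Gamma(p_t(v,\cdot))\,dt\le\frac8\kappa\sum_v\mu(v)\ln\frac1{\mu(v)}\le\frac{8\ln N}\kappa.\qquad∎$$

### A.6 The Main Bound

**Theorem A.4.** *Let $x_1,\dots,x_N$, with $N\ge2$, be distinct points of a finite-dimensional real normed space $X$, and let $\kappa>8\ln N$. There are affine functions $F_1,\dots,F_N$ on $X$ such that, for all $i\ne j$,*
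$$F_i(y)>F_j(y)\quad\text{whenever}\quad\|y-x_i\|\le\|x_i-x_j\|/\kappa.$$

*Proof.* For $e=(i,j)$ with $i\ne j$, let $\mathcal K_e\subset(\mathbb R\times X)^N$ consist of the vectors with entry $(1,x_i+u)$ in position $i$, entry $-(1,x_i+u)$ in position $j$, and zeros elsewhere, where $\|u\|\le\|x_i-x_j\|/\kappa$. Each $\mathcal K_e$ is compact and convex. The convex hull $\mathcal K$ of their union is therefore compact.

Suppose $0\in\mathcal K$. Then $0$ is a convex combination, with weights $w_e$, of one point from each $\mathcal K_e$. The $\mathbb R$-components of this identity say that $w$ is a circulation. The $X$-components are (10). Lemma A.3 gives $\kappa\le8\ln N$, a contradiction.

So some linear functional is strictly positive on $\mathcal K$. Write it as a list $(\Lambda_1,\dots,\Lambda_N)$ of functionals on $\mathbb R\times X$, and put $F_i(y)=\Lambda_i(1,y)$. Positivity on $\mathcal K_{(i,j)}$ is the claimed inequality. ∎

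### A.7 Proof of the Upper Bound in Theorem 5.1

Apply Theorem A.4 to $x_i=\Phi(P_i)$ in $(\mathbb R^L,\|\cdot\|_\infty)$. By (1), $d_{ij}=\mathrm{TV}(P_i,P_j)$. Write $F_i(y)=b_i+\phi_i\cdot y$ and define
$$s_i(z)=b_i+\sum_\ell\phi_{i,\ell}\,h_\ell(z).$$
Then $\langle G,s_i\rangle=F_i(\Phi(G))$.

Let $i$ be a best candidate for $G$, so that $\|\Phi(G)-x_i\|_\infty\le\mathrm{opt}(G)$. Any $j\ne i$ with $d_{ij}\ge\kappa\,\mathrm{opt}(G)$ scores strictly below $i$ and is not selected. Thus $\mathrm{err}(G)\le(1+\kappa)\,\mathrm{opt}(G)$. Taking the infimum over $\kappa>8\ln N$ proves the bound. ∎

### A.8 Sample Complexity: Proof of Theorem 5.3

Use the scores of A.7 with $\kappa=9\ln N$. The conclusion of Theorem A.4 is equivalent to
$$F_i(x_i)-F_j(x_i)>\frac{d_{ij}}\kappa\,\|\phi_i-\phi_j\|_1\qquad(i\ne j).\tag{11}$$
After rescaling all coefficients, we may require a slack of at least 1 in each inequality. Adding variables that bound each $|\phi_{i,\ell}-\phi_{j,\ell}|$ gives a feasible linear program with $O(N^4)$ variables and constraints.

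Fix a best candidate $i$. For $j\ne i$, put $f_j=s_i-s_j$ and $\sigma_j=\|\phi_i-\phi_j\|_1$. We have $\sigma_j>0$, because $F_i-F_j$ changes sign between $x_i$ and $x_j$. By (1) and (11),
$$\langle G,f_j\rangle>\sigma_j\big(d_{ij}/\kappa-\mathrm{opt}(G)\big).$$

The values of $f_j$ lie in an interval of length $\sigma_j$. Let $\hat G$ be the empirical distribution and put $\beta=\sqrt{\ln(N/\delta)/(2m)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$\langle\hat G,f_j\rangle>\sigma_j\big(d_{ij}/\kappa-\mathrm{opt}(G)-\beta\big)\quad\text{for all }j\ne i.$$
On this event, any empirical maximizer $j\ne i$ has $\langle\hat G,f_j\rangle\le0$, and so $d_{ij}<\kappa(\mathrm{opt}(G)+\beta)$. Hence every empirical maximizer satisfies
$$\mathrm{TV}(G,P_j)\le(1+\kappa)\,\mathrm{opt}(G)+\kappa\beta.\qquad∎$$
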